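\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\matA}{\mathbf{A}}
\newcommand{\matD}{\mathbf{D}}
\newcommand{\matE}{\mathbf{E}}
\newcommand{\matI}{\mathbf{I}}
\newcommand{\matS}{\mathbf{S}}
\newcommand{\matW}{\mathbf{W}}
\newcommand{\matY}{\mathbf{Y}}
\newcommand{\matZ}{\mathbf{Z}}
\newcommand{\matLambda}{\bm{\Lambda}}
\newcommand{\vecx}{\mathbf{x}}
\newcommand{\vecz}{\mathbf{z}}
\newcommand{\vecq}{\mathbf{q}}
\newcommand{\vecs}{\mathbf{s}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Gap}{\mathrm{Gap}}

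\title{Persuading Voters in Opinion Formation Games:\\ The Ratio $n/\log n$ Is Almost Optimal under Randomized ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender who knows the state of the world can influence the opinions of $n$ agents through a public signal. For the Friedkin--Johnsen model, Hoefer, Koglin and Tel gave an $n$-approximation for maximizing the expected number of agents in a desired opinion range. They also proved that ratio $n^{1-\varepsilon}$ is \textsf{NP}-hard to achieve, already for \emph{voters}, whose only range is $[1/2,1]$. We ask how far the algorithm can be improved for voters.

A ratio of $O(n/\log n)$ is easy to obtain. We show that, under the randomized Exponential Time Hypothesis, no polynomial-time algorithm achieves $n/(\log n)^{1+\varepsilon}$, for any constant $\varepsilon>0$. It is even hard to decide whether $99\%$ of the voters can be persuaded with probability $99\%$, or no posterior persuades more than $(\log n)^{1+\varepsilon}$ of them. The hard instances have at most $n^{(\log n)^\varepsilon}$ states. With polynomially many states, the same hypothesis excludes ratio $n/2^{(\log\log n)^{1+\varepsilon}}$. Both bounds hold without social influence, and on every efficiently constructible family of networks whose agents have positive stubbornness.
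\end{abstract}

\section{Introduction}

A party that knows more than the public can shape opinions by choosing what to disclose. Hoefer, Koglin and Tel~\cite{HKT} study this effect by combining Bayesian persuasion~\cite{KG} with the opinion dynamics of Friedkin and Johnsen (FJ)~\cite{FJ}. A sender commits to a rule for sending a public signal about an unknown state. The agents revise their preconceptions and then influence each other until their opinions reach an equilibrium.

For instance, suppose a city commissions a report on a planned railway. Different findings please different residents, and a resident supports the project if her final opinion is at least $1/2$. The city decides in advance what the report will reveal. If some report would almost certainly win over almost everyone, how many supporters can an efficient algorithm secure?

The general algorithm of~\cite{HKT} tailors the signal to a single agent and yields an $n$-approximation. The accompanying lower bound of $n^{1-\varepsilon}$ leaves room for substantial gains, such as a factor of $2^{\sqrt{\log n}}$. In this paper, we show that for threshold agents as in the example, the possible gain is essentially one logarithm, assuming the randomized Exponential Time Hypothesis (rETH). Our lower bound needs no network, so it also applies to the classic problem of persuading voters~\cite{AC,Cheng,DX}.

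\paragraph{Contribution and Outline.}
Section~\ref{sec:model} gives the model and the results we rely on. In Section~\ref{sec:groups}, we observe that optimizing for groups of $r$ agents gives an $\lceil n/r\rceil$-approximation in time $2^r\cdot\poly$, for subadditive objectives with one range per agent. Thus, ratio $O(n/\log n)$ is possible in polynomial time.

Section~\ref{sec:hard} contains our main result. Under rETH, ratio $n/(\log n)^{1+\varepsilon}$ is impossible in polynomial time for voters. The running time of the group algorithm is also close to optimal for better ratios. If $r=(\log n)^a$ with $a>1$, or $r=n^a$ with $0<a<1$, then rETH excludes an $n/r$-approximation in time $2^{r^{1-\varepsilon}}\cdot\poly$. In the yes-instances of our reduction, almost all voters can be persuaded with probability close to one.

In the reduction, each voter has two roles. She checks a few random parts of a probabilistically checkable proof (PCP), and she vetoes a sparse random set of possible proof entries. Given any posterior, we sort the persuaded voters. The vetoes of the first few leave only a short list of entries, and the last few must pass their checks using this list. The number of voters needed for this argument is essentially the length of the proof in bits. To obtain the exponent $1+\varepsilon$, we therefore need a proof of nearly linear length that remains sound against lists of polynomial size. We construct one from a tensor code.

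For the polynomial-time bound, the instances have up to $n^{(\log n)^\varepsilon}$ states. In Section~\ref{sec:ext}, we restrict to polynomially many states. We then exclude ratio $n/2^{(\log\log n)^{1+\varepsilon}}$ under rETH, and ratio $n/2^{(\log n)^\varepsilon}$ unless \textsf{NP} has randomized quasi-polynomial algorithms. We also transfer the bounds to prescribed networks and to elections. We leave open whether the best ratio is exactly $\Theta(n/\log n)$, and whether the exponent $1+\varepsilon$ can be reached with polynomially many states.

\paragraph{Related Work.}
Voter persuasion was introduced by Alonso and C\^amara~\cite{AC}. Cheng et al.~\cite{Cheng} give a bi-criteria approximation scheme for the expected number of votes, which relaxes the voters' threshold. We keep the threshold exact. For this case, Dughmi and Xu~\cite{DX} show that every constant ratio is \textsf{NP}-hard. Castiglioni et al.~\cite{CCG1,CCG2} prove hardness for the probability of winning an election, and Xu~\cite{Xu} identifies tractable cases.

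Closest to our work is the $n^{1-\varepsilon}$ bound of~\cite[Theorem 5]{HKT}. It builds on~\cite{Cheng} and reduces from \textsc{Independent Set}, with one voter and one state per vertex. Applied to the instances of Khot and Ponnuswami~\cite{KP}, this reduction excludes ratio $n/2^{(\log n)^{3/4+\varepsilon}}$ unless \textsf{NP} has randomized quasi-polynomial algorithms. This is the strongest bound that we know to follow from the literature, and Section~\ref{sec:ext} improves it under the same assumption. Our main bound has no analogue for \textsc{Independent Set}, where Feige~\cite{Feige} achieves ratio $O(n(\log\log n)^2/(\log n)^3)$. Under rETH, persuading $n$ voters is therefore strictly harder to approximate than \textsc{Independent Set} on $n$ vertices.

Several of our tools have earlier sources. Soundness against lists appears in work of Dinur and Safra~\cite{DS} and of Barto and Kozik~\cite{BK}. Our list verifiers are essentially instances of Hirahara's collective minimum monotone satisfying assignment problem~\cite{Hirahara}. The veto sets resemble designs for group testing~\cite{KS} and the use of dispersers by Umans~\cite{Umans}. Subsampling repeated tests goes back to~\cite{BS,Zuckerman}. Decoding a tensor code from its values on a small random grid is due to Gopalan et al.~\cite{GGR} and was made local by Hemenway et al.~\cite{HRW}. Our contribution is the reduction to voters, and its combination with this decoder and a short PCP to reach the optimal exponent of the logarithm.

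\section{Model and Preliminaries}
\label{sec:model}

We use the \emph{FJ signaling games} of~\cite{HKT}. There is a set $V$ of $n$ agents, a row-stochastic influence matrix $\matA$, and a diagonal matrix $\matLambda$ of susceptibilities $\lambda_u\in[0,1]$. The stubbornness of $u$ is $1-\lambda_u$. Let $\matW=\matLambda\matA$ and $\matD=\matI-\matLambda$, and assume that $\matW$ has spectral radius below one. Preconceptions $\vecs\in[0,1]^n$ then lead to the equilibrium $(\matI-\matW)^{-1}\matD\vecs$.

The preconceptions depend on a state from a set $\Theta$ of size $m$ with prior $\vecq$. They form a matrix $\matS\in[0,1]^{n\times m}$, and $\matZ=(\matI-\matW)^{-1}\matD\matS$ is the \emph{full revelation matrix}. A \emph{signaling scheme} is a collection of vectors $\vecx_\sigma\in\RR^m_{\ge0}$ with sum $\vecq$. The entry $x_{\theta,\sigma}$ is the joint probability of state $\theta$ and signal $\sigma$. A signal of positive probability induces the posterior $\vecx_\sigma/\|\vecx_\sigma\|_1$ and the opinions $\vecz_\sigma=\matZ\vecx_\sigma/\|\vecx_\sigma\|_1$.

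Throughout, each agent $u$ has one desired range $[a_u,b_u]$. Let $T_\sigma$ be the set of agents with $z_{u,\sigma}\in[a_u,b_u]$. The sender maximizes $\Ex[g(T_\sigma)]$ for a monotone function $g:2^V\to\RR_{\ge0}$ that can be evaluated in polynomial time. A scheme is a $\rho$-approximation if it attains at least a $1/\rho$-fraction of the optimum. All input numbers are rational, and $\poly$ denotes a polynomial in the input size.

\paragraph{Persuading Voters.}
In a \emph{voter game}, all ranges are $[1/2,1]$ and $g(T)=|T|$. A posterior $\vecx$ \emph{persuades} voter $u$ if
\[
 \sum_{\theta\in\Theta}\left(z_{u,\theta}-\tfrac12\right)x_\theta\ \ge\ 0 .
\]
A game is \emph{without influence} if $\matLambda=\bm 0$, in which case $\matZ=\matS$. For a function $r=r(n)$ and a rational constant $\eta\in(0,1/2)$, the problem $\Gap(r,\eta)$ is to distinguish the following voter games.
\begin{description}
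 \item[Yes:] Some scheme persuades at least $(1-\eta)n$ voters with probability at least $1-\eta$.
 \item[No:] Every posterior persuades at most $\eta r$ voters.
\end{description}
An $n/r$-approximation solves $\Gap(r,1/4)$. Its value is at least $9r/16$ on yes-instances and at most $r/4$ on no-instances, and the value of a given scheme is easy to compute.

\paragraph{Preliminaries.}
Logarithms are to base two. We write $N$ for the number of clauses of a 3-CNF formula $\phi$, and $\tO$ hides factors polynomial in $\log N$. The hypothesis rETH states that bounded-error randomized algorithms for 3-SAT need time exponential in the number of variables. By the sparsification lemma~\cite{IPZ}, it excludes randomized time $2^{o(N)}$. We use two known PCP theorems. The second is needed only in Section~\ref{sec:ext}.

\begin{fact}[Dinur~\cite{Dinur}, building on~\cite{BSS}]
\label{fact:short}
There are a constant $\gamma>0$ and a polynomial-time map from $\phi$ to a 3-CNF formula $\psi$ with $\tO(N)$ variables and clauses such that the following holds. If $\phi$ is satisfiable, then so is $\psi$. Otherwise, every assignment violates at least a $\gamma$-fraction of the clauses of $\psi$.
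\end{fact}

\begin{fact}[{Dinur et al.~\cite{DFKRS}; see~\cite[Theorem 1.5]{DHK}}]
\label{fact:low}
Fix $\beta\in(0,1)$ and let $\xi=(\log N)^\beta$. Then 3-SAT has a non-adaptive PCP verifier with $O(\log N)$ random bits, $O(1)$ queries, alphabet size $2^{O(\xi)}$, perfect completeness, and soundness error at most $2^{-\xi}$.
\end{fact}

\section{Schemes for Groups of Agents}
\label{sec:groups}

We begin with the upper bound. It combines the proof of~\cite[Theorem 4]{HKT} with the standard idea of partitioning into small groups~\cite{Halldorsson}.

\begin{proposition}
\label{prop:groups}
Suppose each agent has one range and $g$ is subadditive. For every integer $r\in\{1,\dots,n\}$, an $\lceil n/r\rceil$-approximation can be computed in time $2^{O(r)}\cdot\poly$ by solving linear programs with $2^r$ signals each. The running time can be reduced to $2^r\cdot\poly$.
\end{proposition}

\begin{proof}
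Partition $V$ into $\lceil n/r\rceil$ groups $V_i$ of size at most $r$. For each group, consider the linear program with a vector $\vecx_T\in\RR^m_{\ge 0}$ for every $T\subseteq V_i$:
\[
\begin{array}{ll}
 \text{Max.} & \displaystyle\sum_{T\subseteq V_i} g(T)\,\|\vecx_T\|_1\\[4mm]
 \text{s.t.} & \displaystyle\sum_{T\subseteq V_i}\vecx_T=\vecq,\\[4mm]
 & a_u\|\vecx_T\|_1\le(\matZ\vecx_T)_u\le b_u\|\vecx_T\|_1\qquad\text{for all }u\in T\subseteq V_i .
\end{array}
\]
Every solution is a scheme. By monotonicity, its true value is at least its value in the program. Conversely, take an optimal scheme and merge all signals with the same set $T_\sigma\cap V_i$. This gives a solution of value $\Ex[g(T_\sigma\cap V_i)]$. By subadditivity, these values sum to at least $\Ex[g(T_\sigma)]$ over the groups. Hence, the best of the programs yields the claimed ratio.

For the sharper running time, dualize the constraint $\sum_T\vecx_T=\vecq$. The dual minimizes $\vecq^\top\mathbf{w}$ over $\mathbf{w}\in\RR^m$, subject to $\mathbf{w}^\top\vecx\ge g(T)$ for every $T\subseteq V_i$ and every vertex $\vecx$ of the polytope of posteriors that put all of $T$ into their ranges. Separation amounts to $2^r$ linear programs of polynomial size. The ellipsoid method makes polynomially many separation calls, and the constraints it generates suffice to recover an optimal primal solution~\cite{GLS}.
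\end{proof}

For $r=\lceil\log n\rceil$, we obtain ratio $O(n/\log n)$ in polynomial time.

\section{Hardness of Persuading Voters}
\label{sec:hard}

In this section, we show that Proposition~\ref{prop:groups} is almost optimal, even for voters.

\begin{theorem}
\label{thm:main}
Let $r=(\log n)^a$ for a rational $a>1$, or $r=n^a$ for a rational $a\in(0,1)$. Let $\varepsilon\in(0,1)$ and $\eta\in(0,1/2)$ be constants. Under rETH, no randomized algorithm solves $\Gap(r,\eta)$ in time $2^{O(r^{1-\varepsilon})}\cdot\poly$.

This holds for games without influence that have a uniform prior and at most three distinct entries in $\matS$. For $r=(\log n)^a$, we may further assume $m\le n^{(\log n)^\varepsilon}$.
\end{theorem}

\begin{corollary}
\label{cor:main}
Under rETH, voter games have no polynomial-time $n/(\log n)^{1+\varepsilon}$-approximation, for any constant $\varepsilon>0$. For $r$ and $\varepsilon$ as in Theorem~\ref{thm:main}, they have no $n/r$-approximation in time $2^{r^{1-\varepsilon}}\cdot\poly$.
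\end{corollary}

The proof uses the following intermediate object. A \emph{list verifier} for $\phi$ consists of a set $\Gamma$ of at least two \emph{labels} and a distribution over \emph{tests}. A test is a family of at most $c$ subsets of $\Gamma$, called its \emph{certificates}, where $c\ge 2$. A list $L\subseteq\Gamma$ \emph{passes} a test if it contains one of the certificates as a subset. For positive integers $k,t$ and $\delta\in(0,1)$, we speak of a \emph{$(k,t,\delta)$-verifier} if two conditions hold.
\begin{itemize}
 \item If $\phi$ is satisfiable, then some list of size at most $k$ passes every test.
 \item If $\phi$ is unsatisfiable, then each list of size at most $t$ passes a random test with probability at most $\delta$.
\end{itemize}
One may think of a label as a position of a proof together with a symbol. An honest list contains one symbol per position, while a dishonest list may contain many.

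\subsection{From List Verifiers to Voters}

The key feature of the next lemma is that the bound $2\Delta$ on the number of persuaded voters does not depend on $n$.

\begin{lemma}
\label{lem:voters}
Fix $\eta\in(0,1/2)$. Let $n\ge20$, and consider a $(k,t,\delta)$-verifier for $\phi$ with $t\ge(30k/\eta)\ln n$. Define
\[
 h=\left\lceil\frac{3\ln n}{\ln(1/\delta)}\right\rceil
 \qquad\text{and}\qquad
 \Delta=\left\lceil\frac{30k}{\eta}\ln|\Gamma|\right\rceil .
\]
We can sample a voter game without influence that has $n$ voters, $O(nc^h)$ states, a uniform prior, and at most three distinct entries in $\matS$, with the following properties.
\begin{enumerate}
 \item If $\phi$ is satisfiable, then with probability at least $0.9$ the game is a yes-instance.
 \item If $\phi$ is unsatisfiable, then with probability at least $0.9$ every posterior persuades fewer than $2\Delta$ voters.
\end{enumerate}
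The running time is polynomial in $n$, $k$, $c^h$, $|\Gamma|$, and the time to sample a test.
\end{lemma}

\begin{proof}
Let $p=\eta/(10k)$. Every voter $u$ receives a \emph{veto set} $K_u\subseteq\Gamma$ that contains each label with probability $p$. She also receives $h$ random tests. All of these choices are independent.

For each voter $v$ and each way to choose one certificate from each of her $h$ tests, we create a state $\theta$. We say that $v$ \emph{owns} $\theta$, and we let $C_\theta$ be the union of the chosen certificates. This gives $m_1\le nc^h$ states. We add $\lceil(m_1+1)/\eta\rceil$ states that have no owner and $C_\theta=\emptyset$. The total number $m$ of states satisfies $m_1\le\eta m$. The prior is uniform, and the preconceptions are $s_{u,\theta}=\frac12+\frac{y_{u,\theta}}{2m^2}\in[0,1]$, where
\[
 y_{u,\theta}=\begin{cases}
 -m^2 & \text{if } C_\theta\cap K_u\ne\emptyset,\\
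 m & \text{if } C_\theta\cap K_u=\emptyset \text{ and $u$ owns $\theta$},\\
 -1 & \text{otherwise.}
 \end{cases}
\]
A posterior $\vecx$ persuades $u$ if and only if $\sum_\theta y_{u,\theta}x_\theta\ge0$.

\emph{Satisfiable formulas.} Let $L^*$ be a list of size at most $k$ that passes every test. Each voter owns a state $\theta$ with $C_\theta\subseteq L^*$. Let $\Theta^*$ consist of one such state per voter and all states without an owner. The sender announces whether the state lies in $\Theta^*$, which it does with probability at least $1-\eta$. In that case, every voter $u$ with $K_u\cap L^*=\emptyset$ is persuaded, since
\[
 \sum_{\theta\in\Theta^*}y_{u,\theta}=m-(|\Theta^*|-1)>0 .
\]
The expected number of voters with $K_u\cap L^*\ne\emptyset$ is at most $pkn=\eta n/10$. By Markov's inequality, there are at most $\eta n$ of them with probability at least $0.9$.

\emph{Unsatisfiable formulas.} For $U\subseteq V$, let $L(U)=\Gamma\setminus\bigcup_{u\in U}K_u$ be the list of labels that no voter in $U$ vetoes. We claim that with probability at least $1-2/n\ge0.9$, both of the following hold.
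\begin{enumerate}
 \item[(a)] For every set $U$ of $\Delta$ voters, $|L(U)|<t$.
 \item[(b)] For all sets $U,U'$ of $\Delta$ voters each, $L(U)$ fails a test of some voter in $U'$.
\end{enumerate}
If (a) fails, there are $\Delta$ voters and $t$ labels with no veto between them. We have $\ln n\le pt/3$ and $\ln|\Gamma|\le p\Delta/3$. The probability of this event is therefore at most
\[
 n^\Delta\,|\Gamma|^t\,e^{-p\Delta t}\ \le\ e^{-p\Delta t/3}\ \le\ n^{-\Delta}\ \le\ 1/n .
\]
Now fix veto sets that satisfy (a). The tests are independent of them. For fixed $U$ and $U'$, the list $L(U)$ passes all $h\Delta$ tests of $U'$ with probability at most $\delta^{h\Delta}\le n^{-3\Delta}$. There are at most $n^{2\Delta}$ pairs, so (b) fails with probability at most $1/n$. This proves the claim.

Assume (b), and consider any posterior $\vecx$. All numbers $y_{u,\theta}$ for states not owned by $u$ are negative. Hence, a persuaded voter $u$ owns a state of positive probability. Let $\theta_u$ be a most likely state owned by $u$, and let $\mu_u=x_{\theta_u}>0$. Then for every state $\theta$,
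\begin{equation}
\label{eq:veto}
 x_\theta\ge\mu_u\quad\Longrightarrow\quad C_\theta\cap K_u=\emptyset .
\end{equation}
Indeed, the positive terms of $\sum_{\theta'}y_{u,\theta'}x_{\theta'}$ add up to at most $m_1m\mu_u<m^2\mu_u$. A state violating~\eqref{eq:veto} would contribute at most $-m^2\mu_u$, and $u$ would not be persuaded.

Suppose that $\vecx$ persuades at least $2\Delta$ voters. Sort them in non-decreasing order of $\mu_u$. Let $U$ be the first $\Delta$ voters and $U'$ the last $\Delta$ voters. By~\eqref{eq:veto}, we have $C_{\theta_v}\subseteq L(U)$ for every $v\in U'$. Thus, $L(U)$ passes all tests of all voters in $U'$, which contradicts (b).
\end{proof}

\begin{example}\rm
The sorting step is needed because a veto can be overridden. Let $u$ own $\theta$ and $v$ own $\theta'$. Suppose that $K_u$ meets $C_{\theta'}$, and that there is no other veto between these two voters and these two states. On $(\theta,\theta')$, the numbers $y$ are $(m,-m^2)$ for $u$ and $(-1,m)$ for $v$. The posterior proportional to $(m,1)$ persuades both voters. In line with~\eqref{eq:veto}, the vetoed state $\theta'$ is less likely than the state of $u$. \hfill$\blacksquare$
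\end{example}

\subsection{Short List Verifiers}

We will apply Lemma~\ref{lem:voters} with $\log n$ slightly below $N$. To make $\Delta$ close to $\log n$, we need $k\log|\Gamma|=\tO(N)$. At the same time, the verifier must withstand lists that are about $N$ times longer than the honest one.

\begin{lemma}
\label{lem:tensor}
Fix an integer $b\ge2$. Every formula $\phi$ with $N\ge2$ clauses has a $(k,N^2,1/2)$-verifier with
\[
 k=\tO(N^{1-1/b}),\qquad \log|\Gamma|=\tO(N^{1/b}),\qquad \log c=\tO(N^{1/b}).
\]
We can construct $\Gamma$ and sample a test in time $2^{\tO(N^{1/b})}$.
\end{lemma}

\begin{proof}
Let $\psi$ and $\gamma$ be as in Fact~\ref{fact:short}, and let $M=\tO(N)$ be the number of variables of $\psi$. Put $B=\lceil M^{1/b}\rceil$, and let $\FF$ be a prime field of size $P\in[2B,4B]$. We identify the variables with distinct points of the grid $\{0,\dots,B-1\}^b\subseteq\FF^b$.

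\emph{Labels.} A \emph{line in direction $i$} is a subset of $\FF^b$ obtained by fixing all coordinates except the $i$-th. There are $k=bP^{b-1}$ lines. A label consists of a line $\ell$ and a univariate polynomial $f$ over $\FF$ of degree less than $B$. If $\ell$ has direction $i$, the label assigns the value $f(\alpha_i)$ to each point $\alpha\in\ell$. Thus $|\Gamma|=kP^B$, and the bounds on $k$ and $|\Gamma|$ follow.

\emph{Tests.} Let $t=N^2$, and define
\[
 Q=\lceil2\log t\rceil+1\qquad\text{and}\qquad R=\left\lceil (Q^b\ln P+2)/\gamma\right\rceil .
\]
Both numbers are $\tO(1)$. We draw $Q$ elements of $\FF$ and $R$ clauses of $\psi$, all uniformly and independently. Let $J$ be the set of drawn field elements, and let $X$ be the set of variables in the drawn clauses. For $\alpha\in X$ and $0\le i\le b$, let
\[
 G_i(\alpha)=J^i\times\{(\alpha_{i+1},\dots,\alpha_b)\} .
\]
These sets lead from $G_0(\alpha)=\{\alpha\}$ to $G_b(\alpha)=J^b$, and the last one is the same for all $\alpha$. For each $\alpha\in X$ and $i\in\{1,\dots,b\}$, the test \emph{reads} all lines in direction $i$ through the points of $G_{i-1}(\alpha)$. The points on these lines whose $i$-th coordinate lies in $J$ form exactly the set $G_i(\alpha)$.

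A certificate consists of one label for each line that is read, subject to two conditions. First, any two of its labels assign the same value to every point their lines share. Second, the values assigned to $X$ lie in $\{0,1\}$ and satisfy the $R$ clauses. At most $3RbQ^{b-1}=\tO(1)$ lines are read, and each has $P^B$ labels. This gives the bounds on $c$ and on the running time.

\emph{Satisfiable formulas.} Take a satisfying assignment of $\psi$. By interpolation on the grid, it extends to a polynomial on $\FF^b$ of degree less than $B$ in each variable. The restrictions of this polynomial to the $k$ lines form a list that passes every test.

\emph{Unsatisfiable formulas.} Fix a list $L$ with $|L|\le t$. Call $J$ \emph{separating} if no two distinct labels of $L$ on the same line have polynomials that agree on all of $J$. Two distinct polynomials of degree less than $B$ agree on fewer than half of the elements of $\FF$. Hence, $J$ fails to be separating with probability at most $\binom t2 2^{-Q}\le1/4$.

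Fix a separating set $J$. Following the idea of~\cite{GGR,HRW}, we decode every function $w:J^b\to\FF$ into an assignment $\pi_w$. We define functions $w_i:J^i\times\FF^{b-i}\to\FF$ for $i=b,\dots,0$, starting with $w_b=w$. Suppose $w_i$ is defined and $i\ge1$. The domain of $w_{i-1}$ is a disjoint union of lines in direction $i$. On such a line $\ell$, the points with $i$-th coordinate in $J$ belong to the domain of $w_i$. Since $J$ is separating, at most one label of $L$ on $\ell$ agrees with $w_i$ on all of these points. If there is one, it defines $w_{i-1}$ on $\ell$. Otherwise, we set $w_{i-1}=0$ on $\ell$. Finally, $\pi_w$ sets variable $\alpha$ to true if and only if $w_0(\alpha)=1$. Note that $\pi_w$ depends only on $L$, $J$ and $w$, and not on the drawn clauses.

Suppose $L$ contains a certificate $C$ of the test. The labels of $C$ define a function $F$ on the union of the lines that are read. Let $w$ be the restriction of $F$ to $J^b$. We show by downward induction on $i$ that
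\begin{equation}
\label{eq:decode}
 w_i=F\quad\text{on }G_i(\alpha),\qquad\text{for every }\alpha\in X .
\end{equation}
For $i=b$, this is the definition of $w$. Assume~\eqref{eq:decode} for some $i\ge1$, and let $\ell$ be the line in direction $i$ through a point of $G_{i-1}(\alpha)$. Its points with $i$-th coordinate in $J$ lie in $G_i(\alpha)$. The label of $C$ on $\ell$ belongs to $L$ and agrees with $w_i$ on these points. It is therefore the label that defines $w_{i-1}$ on $\ell$. This proves~\eqref{eq:decode} for $i-1$.

For $i=0$, we obtain $w_0=F$ on $X$. Thus, whenever $L$ passes the test, one of the at most $P^{Q^b}$ assignments $\pi_w$ satisfies all $R$ clauses. The clauses are independent of $J$, so this has probability at most
\[
 P^{Q^b}(1-\gamma)^R\ \le\ e^{-2}\ <\ 1/4 .
\]
In total, $L$ passes with probability at most $1/2$.
\end{proof}

\subsection{Choice of Parameters}

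\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose a constant integer $b\ge3$ with $(1+1/b)(1-\varepsilon)<1$. If $r=(\log n)^a$, we also require $(1+1/b)/a\le1-2/b$ and $b>a/\varepsilon$. All three conditions hold for sufficiently large $b$.

Given a formula $\phi$ with sufficiently many clauses, let $n$ be the smallest power of two with $r(n)\ge N^{1+1/b}$. For both forms of $r$, we have
\[
 r(n)=\Theta(N^{1+1/b})\qquad\text{and}\qquad \log n=O(N^{1-2/b}) .
\]
The verifier of Lemma~\ref{lem:tensor} satisfies $(30k/\eta)\ln n=\tO(N^{2-3/b})\le N^2$. Hence, Lemma~\ref{lem:voters} applies with $h=O(\log n)$ and
\[
 2\Delta=O(k\log|\Gamma|)=\tO(N)\le\eta\, r(n) .
\]
With probability at least $0.9$, it maps a satisfiable formula to a yes-instance of $\Gap(r,\eta)$ and an unsatisfiable formula to a no-instance. The number of states satisfies
\begin{equation}
\label{eq:states}
 \log m=O(\log n+h\log c)=\log n\cdot\tO(N^{1/b})=\tO(N^{1-1/b}) .
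\end{equation}
The size of the game and the time to construct it are thus $2^{\tO(N^{1-1/b})}$. Moreover, $r(n)^{1-\varepsilon}=o(N)$. An algorithm as in the theorem would therefore decide 3-SAT in randomized time $2^{o(N)}$, contradicting rETH.

Finally, let $r=(\log n)^a$. Then $N\le(\log n)^a$. Since $a/b<\varepsilon$, the factor $\tO(N^{1/b})$ in~\eqref{eq:states} is at most $(\log n)^\varepsilon$ for large $N$. This gives $m\le n^{(\log n)^\varepsilon}$.
\end{proof}

\section{Extensions}
\label{sec:ext}

\paragraph{Polynomially Many States.}
Lemma~\ref{lem:voters} produces $n^{O(1)}$ states if $c$ is polynomial in $1/\delta$ and in $n$. The PCP of Fact~\ref{fact:low} yields such a verifier, though for shorter lists.

\begin{theorem}
\label{thm:poly}
For all constants $\varepsilon\in(0,1)$ and $\eta\in(0,1/2)$, there is a constant $C$ such that, on games without influence and with $m\le n^C$, no randomized polynomial-time algorithm solves $\Gap(r,\eta)$
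\begin{enumerate}
 \item for $r=2^{(\log n)^\varepsilon}$, unless \textsf{NP} has randomized quasi-polynomial algorithms;
 \item for $r=2^{(\log\log n)^{1+\varepsilon}}$, unless rETH fails.
\end{enumerate}
\end{theorem}

\begin{proof}
We turn the PCP into a list verifier by the argument of Dinur and Safra~\cite{DS}. Fix constants with $1/(1+\varepsilon)<\beta'<\beta<1$, and apply Fact~\ref{fact:low} with $\xi=(\log N)^\beta$. Let $E$ be the set of random strings, $\Sigma$ the alphabet, and $j$ the number of queries. Let $d_i$ be the number of strings in $E$ that query position $i$, and discard positions with $d_i=0$.

For each position $i$ and symbol $\alpha\in\Sigma$, we create a separate set $\Gamma(i,\alpha)$ of $d_i$ labels. A test draws $e\in E$ uniformly. For each accepted tuple of answers $(\alpha_i)$ to the queries of $e$, it has the certificate $\bigcup_i\Gamma(i,\alpha_i)$. Thus $c=|\Sigma|^j=2^{O(\xi)}$. A valid proof gives a list of size $\sum_id_i\le j|E|=:k$ that passes every test.

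Let $H=2^{\xi/(2j)}$ and $t=\lfloor k\sqrt H\rfloor$. Suppose that $\phi$ is unsatisfiable and $|L|\le t$. The sets $L_i=\{\alpha\mid\Gamma(i,\alpha)\subseteq L\}$ satisfy $\sum_id_i|L_i|\le t$. Hence, the fraction of strings that query a position with $|L_i|>H$ is at most $t/(H|E|)\le j/\sqrt H$. Now draw a proof by choosing each symbol independently and uniformly from $L_i$, or arbitrarily if $L_i$ is empty. Each remaining string whose test is passed by $L$ accepts this proof with probability at least $H^{-j}$. By soundness of the PCP, these strings form a fraction of at most $H^j2^{-\xi}=2^{-\xi/2}$ of $E$. We obtain a $(k,t,\delta)$-verifier with
\[
 \delta=j/\sqrt H+2^{-\xi/2}=2^{-\Omega(\xi)} .
\]

Consider any $n\ge N$ with $\log\log n=o(\xi)$. Then $\ln n=o(\sqrt H)$, so Lemma~\ref{lem:voters} applies for large $N$. We have $c^h\le c\cdot n^{O(1)}=n^{O(1)}$. The number of states and the construction time are thus $n^{O(1)}$, while $2\Delta=N^{O(1)}$.

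For the first statement, take $\log n=\lceil(\log N)^{2/\varepsilon}\rceil$, so that $n$ is quasi-polynomial in $N$. For the second, take $\log\log n=\lceil(\log N)^{\beta'}\rceil$, so that $n=2^{N^{o(1)}}$. Both choices satisfy the conditions on $n$. In both cases $\log r(n)=\omega(\log N)$, and hence $2\Delta\le\eta r(n)$. A polynomial-time algorithm for $\Gap(r,\eta)$ would decide 3-SAT in randomized time $n^{O(1)}$, which gives the two statements.
\end{proof}

\paragraph{Prescribed Networks.}
In the French--DeGroot model with consensus, where $\matLambda=\matI$, optimal schemes can be computed in polynomial time~\cite[Section 5]{HKT}. One might hope that strong peer pressure also helps in the FJ model. In the worst case, it does not.

\begin{proposition}
\label{prop:network}
Consider any family of networks $(\matA,\matLambda)$, one for each $n$, that can be constructed in time $n^{O(1)}$ and has $\lambda_u<1$ for all agents. The lower bounds of Theorems~\ref{thm:main} and~\ref{thm:poly} hold for voter games on this family, with a uniform prior and the same bounds on $m$.
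\end{proposition}

\begin{proof}
Let $\matE$ be the all-ones $(n\times m)$-matrix. Take a game without influence, and write its preconceptions as $\frac12\matE+\matY$. With $\tau=\frac12\min_u(1-\lambda_u)>0$, we equip the given network with the preconceptions
\[
 \matS=\tfrac12\matE+\tau\,\matD^{-1}(\matI-\matW)\matY .
\]
The entries of $\matY$ lie in $[-\frac12,\frac12]$, so those of $(\matI-\matW)\matY$ lie in $[-1,1]$, and those of $\matS$ in $[0,1]$. Since $\matA$ is stochastic, $(\matI-\matW)\matE=\matD\matE$. Therefore $\matZ=\frac12\matE+\tau\matY$, and every posterior persuades the same voters in both games.
\end{proof}

\paragraph{Elections.}
In our no-instances, the number of votes is small for every posterior, not just in expectation. Theorem~\ref{thm:main} therefore applies to the probability of winning an election, even if the algorithm is allowed to miss the quota by far.

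\begin{corollary}
Assume rETH, and fix $\varepsilon>0$ and $\eta\in(0,1/2)$. Consider voter games in which some scheme obtains at least $(1-\eta)n$ votes with probability at least $1-\eta$. No polynomial-time algorithm finds, for all such games with sufficiently many voters, a scheme that obtains $(\log n)^{1+\varepsilon}$ votes with positive probability.
\end{corollary}

\end{document}
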